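\documentclass[]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\def\bA{\boldsymbol{A}}
\def\bB{\boldsymbol{B}}
\def\bI{\boldsymbol{I}}
\def\bP{\boldsymbol{P}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\cB{\mathcal{B}}
\DeclareMathOperator{\KL}{\mathsf{KL}}
\DeclareMathOperator{\TV}{\mathsf{TV}}
\DeclareMathOperator{\Law}{\mathsf{Law}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\title{Subspace Langevin Monte Carlo with Polylogarithmic\\ Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
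Subspace Langevin Monte Carlo (SLMC), introduced by Maunu and Yao, takes unadjusted Langevin steps along low-rank blocks of a time-varying preconditioner that may not depend on the particle. Its known guarantees are polynomial in a condition number $\kappa$ that preconditioning cannot always reduce. We show that this dependence can be improved exponentially. For every strongly log-concave target on $\R^d$ with condition number $\kappa$, there is a fixed sequence of $(d\log\kappa/\epsilon)^{O(1)}$ rank-one SLMC steps that, started from the mode, reaches total variation error $\epsilon$. It uses no momentum, rejection, projection or taming. The target enters only through the directions and scales of the subspaces, and the step sizes along each subspace come from a universal distribution. We also prove that a power of $\log\kappa$ is necessary: in dimension one for every bounded schedule, even one designed with full knowledge of the target, and in every dimension for schedules that do not know the stiffness.
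\end{abstract}

\section{Introduction}

An iteration of an unadjusted Langevin algorithm is only a gradient step plus Gaussian noise. The price of this simplicity is sensitivity to stiffness. If the Hessian of the potential ranges between $\bI$ and $\kappa\bI$, stability forces a constant step size to be $O(1/\kappa)$.

Maunu and Yao \cite{MY} proposed Subspace Langevin Monte Carlo (SLMC), which updates along one eigenblock of a preconditioner at a time. The preconditioner may change at every step and may be tuned to the target, but it may not depend on the particle. Their complexity bound is quadratic in condition numbers measured relative to the preconditioner. This removes the stiffness caused by a poor choice of coordinates. It does not remove the stiffness caused by a steep wall, such as a penalized constraint, because the curvature then depends on where the particle is.

We ask how far the dependence on $\kappa$ can be improved without leaving this family of iterations. A step that does not see the particle cannot know whether the particle is in a stiff region. One might therefore expect the answer to be $\kappa$, or at best the $\sqrt\kappa$ of Chebyshev step sizes. In fact a power of $\log\kappa$ suffices. Our contributions are the following.
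\begin{enumerate}
\item We construct a random sequence of step sizes with which the plain Langevin iteration on a line samples every log-concave density of roughly known scale. Its length is polylogarithmic in the smoothness constant (Theorem \ref{thm:line}).
\item We deduce that rank-one SLMC samples every target with condition number $\kappa$ using $(d\log\kappa/\epsilon)^{O(1)}$ directional derivatives. From a warm start, the blocks are the eigenblocks of the covariance (Theorem \ref{thm:warm}). From the mode, they run through a nested family of subspaces (Theorem \ref{thm:main}).
\item We prove lower bounds of order $(\log\kappa)^{1/4}$ and $\log\kappa/\log\log\kappa$ in the two settings named in the abstract (Theorem \ref{thm:lower}).
\end{enumerate}
These results describe what the iteration can do in principle. The exponent in the upper bound is large, and we do not propose the schedule for practical use.

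\subsection{Structure of Paper}

Section \ref{sec:background} defines the family of iterations, collects the known facts we use, and reviews earlier work. Section \ref{sec:methods} describes the schedule. Section \ref{sec:theory} states the upper and lower bounds and compares them with existing guarantees. Section \ref{sec:discussion} lists open questions. The proofs are in Appendix \ref{app}.

\subsection{Notation}

The target is $\pi\propto\exp(-V)$ on $\R^d$, its mode is $x_\star$, and $\mu_k=\Law(X_k)$. Matrices are bold, and $\preceq$ is the Loewner order. We write $\TV$, $\KL$ and $W_2$ for total variation distance, relative entropy and Wasserstein distance. A measure is isotropic if it has mean zero and identity covariance. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{Background}
\label{sec:background}

Section \ref{subsec:slmc} fixes the model, and Section \ref{subsec:walls} gives the motivating example. Section \ref{subsec:facts} lists standard facts, and Section \ref{subsec:related} reviews related work.

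\subsection{Subspace Langevin Monte Carlo}
\label{subsec:slmc}

A \emph{schedule} is a sequence $\bB_0,\dots,\bB_{N-1}$ of positive semidefinite matrices. It defines the iteration
\begin{equation}\label{eq:slmc}
X_{k+1}=X_k-\bB_k\nabla V(X_k)+\sqrt2\,\bB_k^{1/2}\xi_k,\qquad \xi_k\sim N(0,\bI).
\end{equation}
Its \emph{cost} is $\sum_k\operatorname{rank}\bB_k$, the number of directional derivatives it uses. A schedule may depend on the target, as the preconditioner does in \cite[Remark 2]{MY}. It may also be random, but it must then be independent of $X_0$ and of the noise. In that case $\mu_N$ denotes the law of $X_N$ \emph{given the schedule}.

SLMC is \eqref{eq:slmc} with $\bB_k=(h/\phi_{ik})\bP_k$. Here $\bP_k$ is the $i$th rank-$r$ eigenblock of a preconditioner $\bA_k$, and it is chosen with probability $\phi_{ik}$ \cite[Assumption 4]{MY}. Conversely, any fixed rank-one schedule is realized by SLMC with $r=1$, up to total variation error $\epsilon$: make a suitable multiple of $\bB_k$ an eigenblock of $\bA_k$, and give it probability $1-\epsilon/N$. We do not impose the step size cap of \cite[Theorem 3]{MY} or the slow variation condition in \cite[Assumption 2]{MY}.

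\subsection{Targets with Walls}
\label{subsec:walls}

For $\lambda\ge0$, consider
\begin{equation}\label{eq:wall}
V_\lambda(x)=\tfrac12\|x\|^2+\tfrac\lambda2\big(\|x\|-\sqrt d\big)_+^2 .
\end{equation}
The covariance of this target is a multiple of the identity, between $c\bI$ and $\bI$. Its Hessian equals $\bI$ at the origin and tends to $(1+\lambda)\bI$ at infinity. Hence its condition number is at least $1+\lambda$ relative to every preconditioner and along every block. The bound of \cite{MY} is therefore at least quadratic in $\lambda$, however the preconditioners are chosen. Other targets that cannot be preconditioned appear in \cite{HL}. A general convex potential is harder than \eqref{eq:wall}, because the stiffness of its walls can range over all scales between $1$ and $\kappa$.

\subsection{Standard Facts}
\label{subsec:facts}

\begin{enumerate}
\item[(F1)] If $e^{-V}$ is an isotropic log-concave density on $\R^m$, then $V(x)\le\min V+Cm$ for $\|x\|\le1/9$. If $m=1$, the density is at most $1$ everywhere and at least $1/8$ at the origin \cite[Theorem 5.14 and Lemma 5.5]{LV}. In that case its mode lies in $[-\sqrt3,\sqrt3]$ \cite{JR}.
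\item[(F2)] A log-concave random vector $Y$ satisfies $\Var f(Y)\le C\,\E\|Y\|^2\,\E\|\nabla f(Y)\|^2$ \cite{KLS}. If $\nabla^2V\succeq\bI$, the covariance of $\pi$ is at most $\bI$ \cite{BL}.
\item[(F3)] For convex $V$, the Langevin diffusion $Z_t$ satisfies $\KL(\Law(Z_t)|\pi)\le W_2^2(\Law(Z_0),\pi)/(2t)$ \cite{AGS}.
\item[(F4)] Brownian motion first reaches level $a$ at a time distributed as $a^2\zeta^{-2}$, where $\zeta\sim N(0,1)$. For $0\le v<v'$, the probability that it equals its running maximum at some time in $[v,v']$ is at most $\sqrt{(v'-v)/v'}$. This follows from L\'evy's arcsine law \cite{MP}.
\end{enumerate}

\subsection{Review of Related Work}
\label{subsec:related}

SLMC \cite{MY} extends random coordinate Langevin Monte Carlo \cite{DLLW}. For full-gradient Langevin Monte Carlo (LMC) with a constant step, a recent bound of $\tilde O(\kappa\sqrt d/\epsilon)$ iterations in $W_2$ is recorded in \cite[Section 1]{CPW}. Samplers with a velocity variable can reach $\sqrt\kappa$ \cite{LL}. We know of no earlier bound for \eqref{eq:slmc} that is subpolynomial in $\kappa$ on all strongly log-concave targets.

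Step size schedules have a long history in optimization. Chebyshev steps give $\sqrt\kappa$ on quadratics \cite{Young}, and a related stabilized Langevin scheme is studied in \cite{PVZ}. Silver steps give about $\kappa^{0.79}$ on strongly convex functions \cite{APsilver}. Random steps give $\sqrt\kappa$ on univariate and separable functions \cite{APrandom}, and we share with that work the idea that randomized steps are most effective on a line. Alternating long steps with short stabilizing steps is a known device for stiff differential equations, where steps of dyadically increasing size are used in \cite{EJL}. Nested long and short steps give polylogarithmic dependence on $\kappa$ for objectives that split into a few non-interacting, well-conditioned parts \cite{BSLS}. We assume no such structure. In addition, our stabilizing steps inject noise, which can undo the stabilization.

Samplers that react to the particle can avoid the dependence on stiffness. Examples are projected and tamed Langevin algorithms \cite{BEL,BDMS} and hit-and-run \cite{LV}. In a fixed dimension $d\ge2$, the query complexity of unrestricted sampling is of order $\log\kappa$ \cite{CDLLN}. Our upper bound is thus a statement about the iteration \eqref{eq:slmc}, and it does not improve on unrestricted algorithms. Conversely, query lower bounds do not apply to a schedule that knows the target.

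Two ingredients of our proof are known in essence. The comparison with the diffusion through the total length of the drift follows \cite{Tanaka,BEL,Lehec}. Polynomial mixing of coordinate hit-and-run on convex bodies was proved in \cite{NS,LaV} and sharpened in \cite{KV}. We include a short proof of the crude version for log-concave densities that we need.

\section{The Ladder Schedule}
\label{sec:methods}

Section \ref{subsec:steps} gives the step sizes used along one line. Section \ref{subsec:subspaces} explains how the lines are chosen.

\subsection{Step Sizes on a Line}
\label{subsec:steps}

If consecutive matrices have the form $\bB_k=h_kvv^T$, the particle stays on a line parallel to $v$. Let $U$ be the restriction of $V$ to this line, with $v$ as the unit of length. Then \eqref{eq:slmc} becomes
\begin{equation}\label{eq:line}
x_{k+1}=x_k-h_kU'(x_k)+\sqrt{2h_k}\,\xi_k .
\end{equation}
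We call $h_k|U'(x_k)|$ the \emph{drift} of step $k$.

\begin{defn}[Ladder schedule]\label{def:ladder}
Given $R\ge2$, $\kappa\ge3$ and $\theta=2^{-q}$ with $q\in\mathbb N$, set
\[
\tau=\theta^{26},\quad K=\theta^{-12},\quad n=q+\lceil\log_2\kappa\rceil,\quad M=(20n)^2,\quad b_j=2^{j-n}\tau/K .
\]
Each occurrence of $S$ below is an independent \emph{multiplier}. It is distributed as $\zeta^{-2}$, with $\zeta\sim N(0,1)$, conditioned to lie in $[1/M,M]$. A \emph{round} consists of:
\begin{enumerate}
\item[(i)] a \emph{long step} of size $\tau$;
\item[(ii)] \emph{rungs} of sizes $b_0S,\dots,b_{J-1}S$ and then a \emph{throw} of size $Kb_JS$, where $J$ is uniform on $\{0,\dots,n-q\}$;
\item[(iii)] rungs of sizes $b_0S,\dots,b_nS$.
\end{enumerate}
The schedule consists of $\lceil4R^4/\tau\rceil$ independent rounds, followed by a final step of size $\theta^{1/2}$.
\end{defn}

Here is the motivation. A long step can leave the particle at depth about $\sqrt\tau$ inside a wall of unknown stiffness. While the rungs move it downhill, $|U'|$ decreases. If the particle is still in the wall, the previous drift was at most the depth, and this bounds the next drift. The same comparison bounds the drift of the next long step by about $K\sqrt\tau=\theta$.

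This argument breaks if the noise of a rung carries the particle uphill past a sharp bend of $U$. The multipliers make that unlikely. They turn the accumulated drift into a sampled $1/2$-stable subordinator, which rarely stops near a given point. The failure probability is then about $\theta^3$ per visit to a wall.

A reflected walk would visit the wall about $\tau^{-1/2}=\theta^{-13}$ times, which is far too often. The throw corrects this by overshooting on purpose. It moves the particle a distance that is small, but much larger than $\sqrt\tau$. This reduces the number of visits to about $\theta^{-2}$.

\subsection{Choice of Subspaces}
\label{subsec:subspaces}

The ladder schedule approximately resamples the particle from the restriction of $\pi$ to a line. Write the covariance of $\pi$ as $\bSigma=\sum_i\sigma_i^2w_iw_i^T$, with orthonormal $w_i$. From a warm start, we cycle through the eigenblocks $\sigma_i^2w_iw_i^T$ and run one ladder schedule on each.

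From the mode, we use affine subspaces
\begin{equation}\label{eq:flag}
x_\star\in F_1\subset F_2\subset\dots\subset F_d=\R^d,\qquad \dim F_m=m .
\end{equation}
Let $\pi_m\propto e^{-V}$ be the restriction of the target to $F_m$. The subspaces are chosen from the top down: $F_{m-1}$ is any hyperplane of $F_m$ that contains both $x_\star$ and the mean of $\pi_m$. We sample $\pi_1,\pi_2,\dots,\pi_d$ in turn, and each sample provides a warm start for the next.

\section{Theoretical Analysis}
\label{sec:theory}

We state the assumptions in Section \ref{subsec:assump} and treat a single line in Section \ref{subsec:line}. Section \ref{subsec:main} gives the guarantees for SLMC, and Section \ref{subsec:lower} gives the lower bounds. Section \ref{subsec:compare} compares them with earlier results.

\subsection{Core Assumptions}
\label{subsec:assump}

\begin{assump}\label{assump:V}
The potential $V$ is $1$-strongly convex and $\nabla V$ is $\kappa$-Lipschitz, where $\kappa\ge3$.
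\end{assump}

On a line we need only rough knowledge of the scale of the target.

\begin{defn}\label{def:regular}
Let $U:\R\to\R$ be strongly convex, with any positive constant, and let $U'$ be $\kappa$-Lipschitz. Let $\nu\propto e^{-U}$ be the corresponding probability density. The pair $(U,x_0)$ is \emph{$R$-regular} if
\[
\max\nu\le R,\qquad \int(x-x_0)^2\,\nu(dx)\le R^2,\qquad |U'(x_0)|\le R .
\]
\end{defn}

\subsection{Convergence on a Line}
\label{subsec:line}

\begin{thm}\label{thm:line}
There is a universal constant $C_1$ such that the following holds. Let $\theta$ be the largest power of $1/2$ that is at most $(R\log\kappa)^{-C_1}$. Then the ladder schedule has at most $(R\log\kappa)^C$ steps, each of size at most $1$. For every $R$-regular pair $(U,x_0)$, the iteration \eqref{eq:line} satisfies
\[
\E\,\TV(\mu_N,\nu)\le1/R ,
\]
where the expectation is over the schedule.
\end{thm}

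This is the main technical step. It is proved in Appendix \ref{app:line}.

\subsection{Convergence of SLMC}
\label{subsec:main}

\begin{thm}\label{thm:warm}
Let $W\ge1$ and $0<\epsilon\le1/2$. There is a random sequence of indices $i_k$ and step sizes $h_k\le1$, of length at most $(dW\log\kappa/\epsilon)^C$, whose law depends only on $(d,\kappa,W,\epsilon)$ and which has the following property. For every $V$ satisfying Assumption \ref{assump:V} and every $\mu_0\le W\pi$, the schedule $\bB_k=h_k\sigma_{i_k}^2w_{i_k}w_{i_k}^T$ gives $\E\,\TV(\mu_N,\pi)\le\epsilon$.
\end{thm}

Our main result needs no warm start and no randomness in the schedule.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{assump:V} holds and $0<\epsilon\le1/2$. There is a deterministic schedule of
\[
N\le\Big(\frac{d\log\kappa}{\epsilon}\Big)^{C}
\]
rank-one matrices $\bB_k\preceq\bI$ such that \eqref{eq:slmc}, started at $X_0=x_\star$, satisfies $\TV(\mu_N,\pi)\le\epsilon$.
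\end{thm}

The proofs are in Appendices \ref{app:warm} and \ref{app:main}. As in \cite{MY}, the cost of finding the preconditioners is not counted.

\begin{rem}\label{rem:w2}
A guarantee in $W_2$ follows if the final output is projected once onto the ball of radius $\rho=4d/\epsilon$ about $x_\star$. Integration by parts gives $\E_\pi\|X-x_\star\|^4\le3d^2$. Hence the projected output is within $2\rho\sqrt{\TV(\mu_N,\pi)}+\sqrt3\,d/\rho$ of $\pi$ in $W_2$. This is at most $\epsilon$ after $(d\log\kappa/\epsilon)^C$ steps.
\end{rem}

\begin{rem}
Theorem \ref{thm:main} extends to blocks of any rank $r$ dividing $d$, including preconditioned LMC with $r=d$. Pad each $\bB_k$ with $r-1$ eigenvalues equal to $\eta$, and append one sweep of very short steps over $d/r$ coordinate blocks. This sweep moves $\pi$ arbitrarily little in total variation. Its transition density is continuous in the starting point, so it turns convergence in probability as $\eta\to0$ into convergence in total variation.
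\end{rem}

\subsection{Lower Bounds}
\label{subsec:lower}

The dependence on $\kappa$ cannot be removed.

\begin{thm}\label{thm:lower}
There is a universal $\epsilon_0>0$ such that the following hold for each $d$ and all sufficiently large $\kappa$.
\begin{enumerate}
\item[(a)] Let $\mu_0$ be a centered Gaussian measure, possibly the point mass at $0$. Suppose that one schedule, possibly random and of cost at most $Q$, achieves $\E\,\TV(\mu_N,\pi)\le\epsilon_0$ for all potentials $V_\lambda$ in \eqref{eq:wall} with $\lambda\le\kappa-1$. Then $Q\ge c\log\kappa/\log\log\kappa$.
\item[(b)] For $d=1$, there is a single potential satisfying Assumption \ref{assump:V} with the following property. Every schedule with steps of size at most $1$ that achieves $\TV(\mu_N,\pi)\le\epsilon_0$ from $X_0=x_\star$ has $N\ge(\log\kappa)^{1/4}$.
\end{enumerate}
\end{thm}

In part (b) the schedule may depend on $V$ in any way. So the power of $\log\kappa$ in Theorem \ref{thm:main} cannot be replaced by $(\log\kappa)^{o(1)}$. Part (a) gives the same conclusion for Theorem \ref{thm:warm} in every fixed dimension, as we explain after its proof in Appendix \ref{app:lower}.

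\subsection{Discussion}
\label{subsec:compare}

Table \ref{tab} compares the bounds. Ours improves on the earlier ones once $\kappa$ exceeds a fixed power of $d/\epsilon$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Cost & Error \\ \hline
SLMC with $\bA_k=\bI$ \cite{MY} & $\tilde O(\kappa^2d^2/\epsilon^2)$ & $W_2$\\
LMC with a constant step \cite{CPW} & $\tilde O(\kappa d^{3/2}/\epsilon)$ & $W_2$\\
SLMC with the ladder schedule & $(d\log\kappa/\epsilon)^{O(1)}$ & $\TV$\\ \hline
Any schedule, unknown stiffness, fixed $d$ & $\Omega(\log\kappa/\log\log\kappa)$ & $\TV$\\
Any bounded schedule, known target, $d=1$ & $\Omega((\log\kappa)^{1/4})$ & $\TV$\\ \hline
\end{tabular}
\caption{Worst-case numbers of directional derivatives for the iteration \eqref{eq:slmc} under Assumption \ref{assump:V}. The third row also holds in $W_2$ after the projection of Remark \ref{rem:w2}.}
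\label{tab}
\end{table}

Theorem \ref{thm:main} lets the schedule depend on the target. Also, unlike \cite[Theorem 3]{MY}, it does not assert a contraction from every initial law. Classical arguments about polynomials show that both features are needed to go below $\sqrt\kappa$.

\begin{prop}\label{prop:poly}
Let $\kappa\ge8$, and consider deterministic schedules.
\begin{enumerate}
\item[(a)] If one schedule, started at $0$, has total variation error at most $1/10$ for every target $N(0,\bI/\lambda)$ with $1\le\lambda\le\kappa$, then $N\ge c\sqrt\kappa$.
\item[(b)] There is a potential satisfying Assumption \ref{assump:V} with the following property. If a schedule satisfies $W_2(\mu_N,\pi)\le\frac12W_2(\mu_0,\pi)+E$ for some finite $E$ and all $\mu_0$, then its cost is at least $cd\sqrt\kappa$.
\end{enumerate}
\end{prop}

\section{Discussion}
\label{sec:discussion}

We have shown that polynomial dependence on the condition number is not inherent in SLMC. Once the subspaces are scaled to the target, step sizes fixed in advance handle walls of any shape and stiffness at polylogarithmic cost.

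Several questions remain open. Our upper and lower bounds have different powers of $\log\kappa$, and the dependence on $d$ and $\epsilon$ is surely far from optimal. For schedules that know the whole target, our lower bound covers only dimension one. Finally, the construction stays on one line for many steps, because in higher dimensions a step away from one wall can enter another. We do not know whether the bound of Theorem \ref{thm:main} can be attained with a fixed preconditioner and a uniformly random block at every step.

\appendix

\section{Supplementary Proofs}
\label{app}

\subsection{Proof of Theorem \ref{thm:line}}
\label{app:line}

Write $g=U'$ and $\ell=\log(1/\theta)$. In this proof, $A\lesssim B$ means $A\le(R\ell\log\kappa)^CB$, with $C$ independent of $C_1$. For example, $n\lesssim1$ and $M\lesssim1$. We take $C_1$ so large that $\theta$ is small and each of the finitely many hidden factors is at most $\theta^{-1/100}$.

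The rungs and the throw of a round then have total size at most $\tau$. So the total size $T$ of all the rounds lies in $[4R^4,10R^4]$. The number of steps is $\lesssim\theta^{-26}$, which is at most $(R\log\kappa)^C$. Until the last paragraph of the proof, we consider only the steps in the rounds.

\paragraph{The core and the walls.}
Since $\nu$ is unimodal, $\int|g|\,d\nu=2\max\nu\le2R$. The interval $\{|g|\le4R\}$ therefore has mass at least $1/2$. Its length is thus at least $2a$, where $a=1/(4R)$. Choose a subinterval $[x_c-a,x_c+a]$ that contains the mode. Considering separately the points inside and outside it gives
\begin{equation}\label{eq:inradius}
g(x)(x-x_c)\ge a|g(x)|-2\qquad\text{for all }x .
\end{equation}
By (F1) and regularity, $|x_0-x_c|\le3R$.

Let $G=\theta^{-25}$, and define the \emph{marks} $z_0<\dots<z_n$ by $g(z_i)=2^iG$. Write $z=z_0$. The \emph{right wall} is $[z,\infty)$. The left wall and its marks are defined symmetrically, and every statement below about the right wall has a mirror image. The two walls are at least $2a$ apart, and $g\ge-4R$ on $[z-2a,\infty)$.

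Call step $k$ \emph{tame} if $|\xi_k|\le\ell$. A \emph{slip} is a tame rung that carries the particle outward across a mark. On the right wall this means $x_k<z_i\le x_{k+1}$ for some $i$. A \emph{failure} is a slip or a step that is not tame. We use four lengths:
\[
s=11\sqrt M\,\ell\,\theta^{19},\qquad \varrho=\theta^{13}/\ell,\qquad D=2\ell\,\theta^{13},\qquad \delta=8KM^2D\lesssim\theta .
\]
Let $w_k=\sqrt{2h_k}\,\xi_k$. Summing over the tame steps of a single round, we have
\begin{equation}\label{eq:noise}
4R\sum h_k+\sum_{\rm rungs}|w_k|\le s,\qquad s+|w_{\rm throw}|<\varrho,\qquad \varrho+|w_{\rm long}|\le D .
\end{equation}
If step $k$ has drift at most $\delta$, then for every $z'\ge z-a$,
\begin{equation}\label{eq:right}
(x_k-h_kg(x_k)-z')_+\le(x_k-z')_++4Rh_k .
\end{equation}
Indeed, the left side vanishes if $x_k<z-2a$, and otherwise $g(x_k)\ge-4R$.

\begin{lem}\label{lem:stable}
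If there is no failure before step $k$, then $x_k\le z+D$ and step $k$ has drift at most $\delta$. If in addition step $k$ is long, then $x_k-\tau g(x_k)\le z+4R\tau$.
\end{lem}

\begin{proof}
We use induction on $k$. The point $x_0$ lies between the walls. For $k\ge1$, apply the last claim to the most recent long step. Then \eqref{eq:noise} and \eqref{eq:right} give $x_k\le z+D$.

If $x_k$ is in neither wall, the drift is at most $\tau G=\theta\le\delta$. Suppose that $x_k$ is in the right wall. Then $g(x_k)\le G+\kappa D<2^nG$.

If step $k-1$ is not a rung, then $h_k\le KMb_0\le M\tau/\kappa$. The drift is then at most $2M\theta\le\delta$.

If step $k-1$ is a rung, let $z_i$ be the last mark with $z_i\le x_k$. Since there was no slip, $x_{k-1}\ge z_i$, and so $g(x_k)\le2g(x_{k-1})$. Both points lie in $[z,z+D]$, which gives
\[
h_{k-1}g(x_{k-1})=x_{k-1}-x_k+w_{k-1}\le2D .
\]
By Definition \ref{def:ladder}, $h_k\le2KM^2h_{k-1}$. Hence $h_kg(x_k)\le8KM^2D=\delta$.

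Finally, a long step from inside the right wall has leftward drift at least $\tau G=\theta>D$. For a long step from any other point, the last claim follows from \eqref{eq:right}.
\end{proof}

\paragraph{Total drift.}
Let $L$ be the sum of the drifts of all steps that are not preceded by a failure. Each such drift is at most $\delta\le a$. For these steps, \eqref{eq:inradius} gives
\[
\E\big[(x_{k+1}-x_c)^2\mid\text{past},h_k\big]\le(x_k-x_c)^2-a\,h_k|g(x_k)|+6h_k .
\]
Summing up to the first failure yields
\begin{equation}\label{eq:length}
\E L\le(9R^2+60R^4)/a\lesssim1 .
\end{equation}

For the next two lemmas, fix a round and condition on a past that contains no failure. Let $x$ be the position after the long step of this round, and set
\[
p=\Prob(x\ge z+\varrho).
\]

\begin{lem}\label{lem:slip}
The probability that the first failure is a slip at the right wall during this round is $\lesssim\theta^3p$.
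\end{lem}

\begin{proof}
By \eqref{eq:noise} and \eqref{eq:right}, such a slip requires $x\in[z-\varrho,z+D]$. Moreover, the slip ends within distance $s$ of a mark $z_i\le z+D$. Fix such an $x$ and such a mark, and define
\[
\psi(u)=\min\big\{1,\sqrt{s/|u-z_i|}\big\}.
\]
We first show that a slip across $z_i$ is the first failure with conditional probability $\lesssim\psi(x)$. Throughout, we count only positions reached by tame steps that are not preceded by a failure. By Lemma \ref{lem:stable}, these positions lie within $2D+(2n+2)\delta\le a$ of $z$.

Split the rest of the round into a first \emph{run}, the noise of the throw, and a second run. The first run consists of the rungs in (ii) and the drift of the throw. The second run consists of the rungs in (iii). Consider a run that starts at $u$, and let $A_k$ be the partial sums of $h_kg(x_k)_+$ along it. By \eqref{eq:noise}, the position is within $s$ of $u-A_k$.

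Fix $J$ and the variables $\xi_k$, and suppose for now that the multipliers $S_k$ are not conditioned to lie in $[1/M,M]$. Then $A_{k+1}=A_k+c_kS_k$, where $c_k\ge0$ is determined by the earlier multipliers. By (F4) and the strong Markov property, we can realize the $A_k$ as the times at which one Brownian motion first reaches the levels $\sum_{j<k}\sqrt{c_j}$. So the sequence $(A_k)$ visits a given interval $[v,v']\subset[0,\infty)$ with probability at most $\sqrt{(v'-v)/v'}$.

An unconditioned multiplier leaves $[1/M,M]$ with probability at most $2M^{-1/2}$, and a run has at most $n+1$ multipliers. Conditioning therefore at most doubles this probability. It follows that, for every $r\ge s$, the run comes within $r$ of $z_i$ with probability at most $C\sqrt{r/|u-z_i|}$.

Let $\Psi$ be the maximum of $\psi$ along the run. We have shown that $\Prob(\Psi\ge t)\le C\psi(u)/t$ for $0<t\le1$. Since $\psi(u)\ge\sqrt s$, integrating over $t$ gives
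\begin{equation}\label{eq:run}
\E\Psi\lesssim\psi(u).
\end{equation}
Next, for a centered Gaussian $w$ of any variance,
\begin{equation}\label{eq:gauss}
\E\psi(u+w)\le C\psi(u).
\end{equation}
This holds because the density of $u+w$ is at most $C/|u-z_i|$ within distance $|u-z_i|/2$ of $z_i$.

Apply \eqref{eq:run} to the first run, \eqref{eq:gauss} to the noise of the throw, and \eqref{eq:run} to the second run. The maximum of $\psi$ over both runs then has expectation $\lesssim\psi(x)$. A slip across $z_i$ makes this maximum equal to $1$, which proves the claim.

It remains to average over $x=y+\sqrt{2\tau}\,\xi$, where $y$ is determined by the past. Put $t=(z-y)/\sqrt{2\tau}$. Lemma \ref{lem:stable} gives $t\ge-1$. If $t>\ell+1$, a tame long step cannot reach $z-\varrho$, and there is nothing to prove.

Otherwise, let $\varphi$ be the standard normal density. It is at most $C\varphi(t)$ on $[t-1/\ell,\infty)$, while
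\[
p\ge\int_{t+1/\ell}^{t+2/\ell}\varphi\ge c\,\varphi(t)/\ell .
\]
So the density of $x$ on $[z-\varrho,\infty)$ is $\lesssim p/\sqrt\tau$. Also $\int_{z-\varrho}^{z+D}\psi\le4\sqrt{sD}$. Summing over the marks, the required probability is $\lesssim p\sqrt{sD/\tau}\lesssim\theta^3p$.
\end{proof}

\begin{lem}\label{lem:throw}
With probability at least $p/(2n+2)-Cne^{-\ell^2/2}$, the throw of this round is not preceded by a failure and has drift $\gtrsim\theta^2$.
\end{lem}

\begin{proof}
Generate the positions $\tilde x_0=x,\tilde x_1,\dots,\tilde x_{n-q}$ that the rungs of sizes $b_0S,b_1S,\dots$ would produce. Do this independently of $J$, so that the throw starts from $\tilde x_J$. Let $j_*$ be the first $j$ with $b_jg(\tilde x_j)\ge\varrho/(4nM)$, or $j_*=n-q$ if there is none.

Suppose that $x\ge z+\varrho$ and that these rungs are tame. Before $j_*$ they move the particle left by at most $\varrho/4+s<\varrho$. Hence $g(\tilde x_{j_*})\ge G$. The event $J=j_*$ has conditional probability at least $1/(n+1)$. On this event the drift of the throw is at least
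\[
\frac1M\min\Big\{\frac{K\varrho}{4nM},\ Kb_{n-q}G\Big\}=\frac1M\min\Big\{\frac{\theta}{4nM\ell},\ \theta^2\Big\}\gtrsim\theta^2 .
\]
We must still exclude failures. Steps that are not tame have total probability at most $Cne^{-\ell^2/2}$. The first failure cannot be a slip at the left wall, because the particle stays within $a$ of $z$. By Lemma \ref{lem:slip}, it is a slip at the right wall with probability at most $p/(2n+2)$.
\end{proof}

\paragraph{Failures are rare.}
Let $P$ be the expected sum of $p$ over the rounds that begin without a failure. There are $\lesssim\theta^{-26}$ steps, and $e^{-\ell^2/2}\le\theta^{100}$. Hence Lemma \ref{lem:throw} and \eqref{eq:length} give $P\lesssim\theta^{-2}$.

By Lemma \ref{lem:slip}, the first failure is a slip at the right wall with probability $\lesssim\theta^3P\lesssim\theta$. The same holds for the left wall. Adding the probability that some step is not tame, we obtain
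\begin{equation}\label{eq:fail}
\Prob(\text{some failure occurs})\lesssim\theta .
\end{equation}

\paragraph{Comparison with the diffusion.}
Put $t_k=h_0+\dots+h_{k-1}$. Realize the noise as the increments of a Brownian motion $(B_t)$ that is independent of the schedule. Let
\[
dZ_t=-g(Z_t)\,dt+\sqrt2\,dB_t,\qquad Z_0=x_0 .
\]
For $t\in[t_k,t_{k+1}]$, let $\bar x_t=x_k-(t-t_k)g(x_k)+\sqrt2(B_t-B_{t_k})$. Since $g$ is increasing,
\[
\frac{d}{dt}(\bar x_t-Z_t)^2=-2\big(g(x_k)-g(Z_t)\big)(\bar x_t-Z_t)\le2\big(|g(x_k)|+|g(Z_t)|\big)\,|\bar x_t-x_k| .
\]
By \eqref{eq:fail}, Lemma \ref{lem:stable} and the Gaussian tail bound, outside an event of probability $\lesssim\theta$ there is no failure and $|\bar x_t-x_k|\le2\delta$ throughout. In that case
\[
(\bar x_T-Z_T)^2\le4\delta\Big(L+\int_0^T|g(Z_t)|\,dt\Big).
\]
It\^o's formula for $(Z_t-x_c)^2$ and \eqref{eq:inradius} show that the integral has expectation $\lesssim1$. With \eqref{eq:length} and Markov's inequality, we get $\Prob(|\bar x_T-Z_T|>\theta^{1/3})\lesssim\theta^{1/3}$.

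\paragraph{The final step.}
Given the schedule, (F3) and Pinsker's inequality give $\TV(\Law(Z_T),\nu)\le R/(2\sqrt T)\le1/(4R)$. So, given the schedule, we can couple $Z_T$ with $Z'\sim\nu$ in such a way that they differ with probability at most $1/(4R)$.

The points within $\theta^{1/3}$ of $\{|g|>\theta^{-1/6}\}$ have $\nu$-mass at most $2R\theta^{1/6}+2R\theta^{1/3}$. Therefore, outside an event of probability at most $1/(2R)$,
\[
\big|\bar x_T-\theta^{1/2}g(\bar x_T)-Z'\big|\le2\theta^{1/3}.
\]
Two Gaussians of variance $2\theta^{1/2}$ whose means are this close are within $\theta^{1/12}$ in total variation. Translating $\nu$ by $t$ changes it by at most $R|t|$ in total variation. Hence
\[
\E\,\TV(\mu_N,\nu)\le\frac1{2R}+\theta^{1/12}+\sqrt2\,R\,\theta^{1/4}\le\frac1R .
\]
This proves Theorem \ref{thm:line}. \qed

\subsection{Proof of Theorem \ref{thm:warm}}
\label{app:warm}

In the next two lemmas, $\pi=e^{-V}$ is an isotropic log-concave density on $\R^m$. Define the convex function $V^\eta(x)=\max_{\|v\|\le\eta}V(x+v)$. Call $x$ \emph{$\eta$-flat} if $V^\eta(x)\le V(x)+1$.

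\begin{lem}\label{lem:flat}
Let $F$ be a linear subspace, and let $\pi_F$ be the normalized restriction of $\pi$ to $F$. Then $\E_{\pi_F}e^{V-V^\eta}\ge1-Cm\eta$. In particular, a sample from $\pi_F$ is $\eta$-flat with probability at least $1-Cm\eta$.

If $x$ is $\eta$-flat and $u$ is a unit vector, then $U(t)=V(x+tu)$ and $\nu\propto e^{-U}$ satisfy $|U'(0)|\le1/\eta$ and $\max\nu\le e/\eta$.
\end{lem}

\begin{proof}
We may assume that $t=9\eta\le1/2$. For $\|v\|\le\eta$, convexity and (F1) give
\[
V(x+v)\le(1-t)V\Big(\frac x{1-t}\Big)+tV\Big(\frac vt\Big)\le V\Big(\frac x{1-t}\Big)+Cmt .
\]
Hence $\int_Fe^{-V^\eta}\ge e^{-Cmt}(1-t)^m\int_Fe^{-V}$, which is the first claim. Markov's inequality for $1-e^{V-V^\eta}$ gives the second.

At a flat point, $U(\pm\eta)\le U(0)+1$, so $|U'(0)|\le1/\eta$. By symmetry we may assume that the minimizer $t_\star$ of $U$ is at most $0$. Convexity gives $U(t_\star+\eta)-U(t_\star)\le U(\eta)-U(0)\le1$. Therefore $\int e^{-U}\ge\eta e^{-U(t_\star)-1}$.
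\end{proof}

A \emph{Gibbs sweep} resamples the coordinates $1,\dots,m$ in order from their conditional laws under $\pi$.

\begin{lem}\label{lem:gibbs}
Starting from any law $\mu\le W\pi$, the total variation distance to $\pi$ is at most $\epsilon$ after $(mW/\epsilon)^C$ Gibbs sweeps.
\end{lem}

\begin{proof}
Let $\Pi_i$ be the conditional expectation given all coordinates except the $i$th. It is an orthogonal projection in $L^2(\pi)$. Put $\mathcal E(f)=\sum_i\|f-\Pi_if\|_\pi^2$. We claim that for $0\le f\le W$ and $\eta\le c/m$,
\begin{equation}\label{eq:wpi}
\Var_\pi f\le Cm^2\eta^{-2}\mathcal E(f)+CmW^2\eta .
\end{equation}

Let $Y$ have density $e^{-V^\eta}/Z$. By Lemma \ref{lem:flat}, $Z\ge1-Cm\eta\ge1/2$, so $\E\|Y\|^2\le2m$. Let $\omega$ be independent of $Y$, with independent coordinates. Each coordinate has a fixed density on $[-1,1]$ of finite Fisher information, scaled by $\eta/\sqrt m$. Since $\|\omega\|\le\eta$, we have $\Law(Y+\omega)\le\pi/Z$. The Efron--Stein inequality then gives
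\[
\E\Var\big(f(Y+\omega)\mid Y\big)\le\sum_i\E\big[(f-\Pi_if)^2(Y+\omega)\big]\le2\mathcal E(f).
\]
By the Cram\'er--Rao inequality, $\bar f(y)=\E f(y+\omega)$ satisfies $\|\nabla\bar f(y)\|^2\le Cm\eta^{-2}\Var f(y+\omega)$. Applying (F2) to $\bar f(Y)$ and using the law of total variance, we get $\Var f(Y+\omega)\le Cm^2\eta^{-2}\mathcal E(f)$. Finally, $\pi-Z\Law(Y+\omega)$ is a nonnegative measure of mass at most $Cm\eta$. This proves \eqref{eq:wpi}.

A sweep takes a density $f_0\le W$, relative to $\pi$, through $f_i=\Pi_if_{i-1}$ to $f_m\le W$. It lowers the variance by $\Delta=\sum_i\|f_i-f_{i-1}\|_\pi^2$. Since $f_i$ lies in the range of $\Pi_i$,
\[
\|f_0-\Pi_if_0\|_\pi^2\le\|f_0-f_i\|_\pi^2\le m\Delta .
\]
Thus $\mathcal E(f_0)\le m^2\Delta$. Among $t$ sweeps, one has $\Delta\le W^2/t$. The variance never increases, so after $t$ sweeps it is at most $Cm^4W^2/(\eta^2t)+CmW^2\eta$. Take $\eta=c\epsilon^2/(mW^2)$, and use $\TV(f\pi,\pi)^2\le\Var_\pi f$.
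\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:warm}]
Place the origin at the mean of $\pi$, and use the basis $(\sigma_iw_i)$. In these coordinates $\pi$ is isotropic. By (F2) we have $\sigma_i\le1$, so the gradient of the potential is still $\kappa$-Lipschitz. A step with $\bB_k=h_k\sigma_i^2w_iw_i^T$ is the step \eqref{eq:line} along the $i$th coordinate.

By Lemma \ref{lem:gibbs}, $t\le(dW/\epsilon)^C$ exact coordinate updates reach error $\epsilon/2$. Replace each of them by an independent ladder schedule with parameter $R$.

For $X\sim\pi$, an exact update has mean squared displacement at most $2$. Combine this with Lemma \ref{lem:flat} for $\eta=e/R$. The coordinate line through $X$ is then $R$-regular except with probability $Cd/R$.

Every law along the exact chain is at most $W\pi$. Replace the updates one at a time, starting from the last. By Theorem \ref{thm:line}, each replacement changes the output by at most $1/R+CWd/R$ in expected total variation. Taking $R=CWdt/\epsilon$ completes the proof.
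\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Use the subspaces \eqref{eq:flag}, and let $\epsilon'=\epsilon/(5d)$. The restriction of $V$ to each $F_m$ satisfies Assumption \ref{assump:V}.

On $F_1$, measure length in standard deviations of $\pi_1$. The starting point is the mode, so by (F1) it forms a $2$-regular pair with the potential. One ladder schedule with $R=1/\epsilon'$ therefore samples $\pi_1$ with expected error at most $\epsilon'$.

We next show how to pass from an exact sample of $\pi_{m-1}$ to $\pi_m$. Choose coordinates $(y,t)$ on $F_m$ in which $\pi_m$ is isotropic and $F_{m-1}=\{t=0\}$. This is possible because $F_{m-1}$ contains the mean of $\pi_m$. Write $\pi_m(y,t)=\bar\pi(y)\nu_y(t)$. By (F1), the marginal density of $t$ at $0$ is at least $1/8$. Hence
\begin{equation}\label{eq:section}
\pi_{m-1}(y)\le8\,\nu_y(0)\,\bar\pi(y).
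\end{equation}

Apply Lemma \ref{lem:flat} with $F=F_{m-1}$ and $\eta=c\epsilon'/d$. With $\pi_{m-1}$-probability at least $1-\epsilon'$, the point $(y,0)$ is $\eta$-flat, and then $\max\nu_y\le e/\eta$. Set $R=30/\eta$. By \eqref{eq:section} and $\E_{\pi_m}t^2=1$, the flat points with $\int t^2\,d\nu_y>R^2$ have probability at most $8e/(\eta R^2)\le\epsilon'$. So the line in the $t$ direction is $R$-regular with probability at least $1-2\epsilon'$.

One ladder schedule in this direction thus produces $\pi_{m-1}(y)\nu_y(t)$ with expected error at most $3\epsilon'$. Conditioning this law on the flatness of $(y,0)$ changes it by at most $\epsilon'$. By \eqref{eq:section}, the conditioned law is at most $(16e/\eta)\pi_m$. Theorem \ref{thm:warm}, applied inside $F_m$, takes it to within $\epsilon'$ of $\pi_m$.

Each stage has at most $(d\log\kappa/\epsilon)^C$ steps and expected error at most $5\epsilon'$. Markov kernels contract total variation, so the errors add up to at most $\epsilon$. Hence some realization of the random step sizes has $\TV(\mu_N,\pi)\le\epsilon$. Every matrix used is $hvv^T$, where $h\le1$ and $v$ is a unit vector in isotropic coordinates for some $\pi_m$. By (F2), its Euclidean norm satisfies $\|v\|\le1$.
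\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Here $d$ is fixed, and $o(1)$ refers to $\kappa\to\infty$, uniformly over the schedules considered. Let $\cB$ be the centered ball of radius $\sqrt d$, and let $\gamma_\cB$ be the standard Gaussian conditioned on $\cB$. Call $s(x)=\log(\|x\|/\sqrt d)$ the \emph{depth} of $x$.

In both parts we use potentials that equal $\|x\|^2/2$ on $\cB$ and satisfy $\TV(\pi,\gamma_\cB)=o(1)$. Fix a realization of the schedule. Let $Y_k$ be the iteration for the potential $\|x\|^2/2$, with the same starting point and noise. Each $Y_k$ is a centered Gaussian. Moreover, $X_k=Y_k$ up to and including the first exit from $\cB$.

\begin{lem}\label{lem:edge}
For every centered Gaussian $Y$ and every bounded interval $I$, we have $\Prob(s(Y)\in I)\le C\sqrt d\,|I|$. Moreover, there is a universal $\epsilon_0>0$ with the following property. If the probability that $(X_k)$ leaves $\cB$ and later returns is $o(1)$, then $\TV(\mu_N,\pi)\ge3\epsilon_0$ for large $\kappa$.
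\end{lem}

\begin{proof}
For $\zeta\sim N(0,\bI)$, the variable $\sqrt d\,s(\zeta)$ has density
\[
f(v)=c_d\exp\Big(v\sqrt d-\frac d2\big(e^{2v/\sqrt d}-1\big)\Big),\qquad c\le c_d\le C .
\]
This density and its derivative are bounded uniformly in $d$. A centered Gaussian $Y$ that is not identically zero is a linear image of $\zeta$. By polar coordinates, $s(Y)$ is $s(\zeta)$ plus an independent variable. So the density of $\sqrt d\,s(Y)$ is also bounded by $C$ and $C$-Lipschitz. This proves the first claim.

Under $\gamma_\cB$, the density of $\sqrt d\,s$ jumps at $0$ from at least $c$ to zero, and it is $C$-Lipschitz on each side. Hence $\TV(\Law(Y),\gamma_\cB)\ge8\epsilon_0$ for a universal $\epsilon_0$. This is also clear when $Y=0$.

Now put $t=\TV(\mu_N,\pi)$. Under the hypothesis, the particle leaves $\cB$ with probability at most $t+o(1)$. Therefore $8\epsilon_0\le\TV(\Law(Y_N),\gamma_\cB)\le2t+o(1)$.
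\end{proof}

\begin{proof}[Proof of part (a)]
Let $\Lambda=\log\kappa$, and suppose that $Q\le c\Lambda/\log\Lambda$. After discarding zero matrices, $N\le Q\le\Lambda$. Draw $\lambda$ log-uniformly from $[\sqrt\kappa,\kappa/2]$. The matrices $\bB_k$ have at most $Q$ nonzero eigenvalues $b$ in total. So, with probability at least $1/2$, none of them satisfies $\lambda b\in[\Lambda^{-4},\Lambda^4]$. Fix such a $\lambda$.

With probability $1-o(1)$, no $Y_k$ has depth in $[0,2\Lambda^{-2}]$, and every coordinate of every $\xi_k$ in an eigenbasis of $\bB_k$ is at most $\Lambda$ in absolute value. We work on this event.

At a point $x$ of depth at least $\Lambda^{-2}$, we have $\nabla V_\lambda(x)=\alpha x$ with $\lambda\Lambda^{-2}/2\le\alpha\le2\lambda$. Thus every eigenvalue $b$ satisfies $\alpha b\le2\Lambda^{-4}$ or $\alpha b\ge3$. The corresponding coordinate is updated by $y'=(1-\alpha b)y+\sqrt{2b}\,\xi$. In both cases $\sqrt{2b}/|1-\alpha b|\le2/\sqrt\alpha$, and so
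\[
|y'|\ge(1-2\Lambda^{-4})\big(|y|-\kappa^{-1/5}\big)_+ .
\]
The depth therefore drops by at most $3\Lambda^{-4}$ per step, and by at most $3\Lambda^{-3}$ in total. A particle that leaves $\cB$ does so at depth more than $2\Lambda^{-2}$, so it never returns.

By Lemma \ref{lem:edge}, the error is at least $3\epsilon_0$. Averaged over $\lambda$ and the schedule, it is at least $3\epsilon_0/2$. This contradicts the hypothesis.
\end{proof}

This argument also applies to the setting of Theorem \ref{thm:warm}. It is unchanged if the schedule is multiplied by the scalar covariance of the target, which lies in $[c,1]$. Furthermore, for a large constant $C$, the law $N(0,e^{-C/\sqrt d}\bI)$ puts almost all its mass on $\cB$ and has bounded relative entropy with respect to $N(0,\bI)$. It is therefore within $\epsilon_0/2$ of a warm start with a universal constant $W$.

\begin{proof}[Proof of part (b)]
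Define $p$ by $\kappa=p^{3p}$. Let $V'(x)=xe^{\phi(\log|x|)}$, where $\phi$ is a $C^1$ function such that
\begin{gather*}
\phi=0\text{ on }(-\infty,0],\qquad 0\le\phi'\le p,\qquad \phi\le2p\log p,\\
\phi'=p\text{ on }[1/p,\log p],\qquad \phi'\ge p^{-2}\text{ on }[1/p,p^2].
\end{gather*}
Then $V''=e^\phi(1+\phi')$ lies in $[1,\kappa]$, and $\TV(\pi,\gamma_\cB)=o(1)$.

Suppose that $N\le(\log\kappa)^{1/4}$, so that $N\le p^{0.26}$. Put $A=p^{1/3}$ and $\Delta=8A/p$. Then $N\log p=o(A)$ and $N^2\Delta=o(1)$.

With probability $1-o(1)$, all $|\xi_k|\le\log p$ and no $Y_k$ has depth in $[0,p^{-1/2}]$. We consider only such trajectories. Since the steps are at most $1$, the first exit from $\cB=[-1,1]$ occurs at a depth in $[p^{-1/2},\frac12\log p]$.

Consider a step of size $h$ from a point $x$ of depth $s\ge p^{-1/2}/2$, and put $u=he^{\phi(s)}$. The new point is
\[
(1-u)x+\sqrt{2u}\,e^{-\phi(s)/2}\xi,\qquad\text{where }\phi(s)\ge\sqrt p/3 .
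\]
If $|1-u|\ge p^{-3}$, the second term is at most $e^{-\sqrt p/7}$ times the first in absolute value. So the new depth $s'$ satisfies
\begin{align}
s'&=s+(\log u)_++O(\log p)&&\text{if }|1-u|\ge p^{-3},\label{eq:kick}\\
|s'-s|&\le e^{-A/2}&&\text{if }u\le e^{-A}.\label{eq:rest}
\end{align}

After its first exit, call the particle \emph{resting} until it has taken a step with $u>e^A$, and \emph{kicked} from then on. A \emph{resonance} is a step of one of two types:
\begin{itemize}
\item type I: the particle is resting and $|\log u|\le A$;
\item type II: the particle is kicked and $|1-u|<p^{-3}$.
\end{itemize}
Before the first resonance, \eqref{eq:rest} keeps a resting particle within $Ne^{-A/2}$ of its exit depth. Likewise, \eqref{eq:kick} and $h\le1$ keep the depth of a kicked particle in $[A/2,p^2]$. So a particle with no resonance never returns to $\cB$.

Now take two trajectories that exit at the same step, at depths differing by more than $\Delta$. We claim that their first resonances cannot occur at the same step and have the same type.

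While both are resting, their values of $\log u$ differ by at least $p\Delta/2=4A$. This rules out type I. It also shows that the deeper particle is kicked no later than the other. By \eqref{eq:kick}, that step raises the difference of their depths to at least $A-O(\log p)$, whether or not the other particle is kicked too. Since $(\log u)_+$ is nondecreasing in the depth, each later step lowers the difference by at most $O(\log p)$. The difference therefore stays above $1$, and the values of $\log u$ differ by at least $p^{-2}$. This rules out type II.

For each exit time, resonance time and type, the possible exit depths thus lie in a deterministic interval of length $\Delta$. By Lemma \ref{lem:edge}, a resonance occurs with probability at most $CN^2\Delta=o(1)$. The second claim of that lemma gives $\TV(\mu_N,\pi)\ge3\epsilon_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:poly}}

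\begin{proof}
(a) The output is a centered Gaussian. The variance $v(\lambda)$ of its first coordinate is a polynomial in $\lambda$ of degree at most $2N$. The hypothesis forces $1/2\le\lambda v(\lambda)\le2$ on $[1,\kappa]$. Thus $|v|\le2$ there, while $v(1)-v(8)\ge1/4$. Markov's inequality for polynomials gives $1/28\le16N^2/(\kappa-1)$.

(b) Let $V(x)=v(\|x\|)$, where $v'(0)=0$ and
\[
v''(t)=\tfrac{\kappa+1}2+\tfrac{\kappa-1}2\sin\log\log(e+t).
\]
The eigenvalues $v''(t)$ and $v'(t)/t$ of the Hessian lie in $[1,\kappa]$. For each $\lambda\in[1,\kappa]$ there are $t_j\to\infty$ such that $\nabla V(t_jx)/t_j\to\lambda x$ locally uniformly in $x$.

Start the iteration from $t_jx$. Then $X_N/t_j\to\prod_k(\bI-\lambda\bB_k)x$ almost surely. By Fatou's lemma and the hypothesis, this matrix product has norm at most $1/2$.

The determinant of the product is a polynomial in $\lambda$ whose degree is at most the cost $Q$. It equals $1$ at $\lambda=0$ and is at most $2^{-d}$ in absolute value on $[1,\kappa]$. The extremal property of Chebyshev polynomials gives
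\[
2^d\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{Q},
\]
and hence $Q\ge cd\sqrt\kappa$.
\end{proof}

\end{document}
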